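# A Short Proof of the Zero Duality Gap Theorem for the Max-Type Nonlinear Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh and Yang stated a zero duality gap theorem for a max-type Lagrangian of a nonconvex inequality constrained problem. We prove it for continuous data on a closed set, with a cost that has bounded level sets and is nonnegative at feasible points. The proof uses compactness once and gives an explicit multiplier for each positive level below the optimal value.

Closedness is missing from the original statement and cannot be omitted. We give a counterexample and, under the remaining assumptions, compute the dual value for an arbitrary set. In the closed case, with a finite positive optimal value, the same argument shows that the dual supremum is attained exactly when every optimal solution is a local minimizer of the cost on the underlying set.

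**Key Words.** Nonlinear Lagrangian, nonconvex optimization, zero duality gap, level sets, dual attainment.

## 1. Introduction

This paper concerns the problem

$$(\mathrm P_0)\qquad \inf_{x\in X} f_0(x),\qquad \text{s.t.}\quad f_i(x)\le\theta_i,\quad i=1,\ldots,m,$$

where $X\subset\mathbb R^n$, $m\ge1$, the $\theta_i$ are real, and $f_0,\ldots,f_m:\mathbb R^n\to\mathbb R$ are continuous. The largest constraint residual, the feasible set, and the optimal value are

$$h(x)=\max_{1\le i\le m}[f_i(x)-\theta_i],\qquad X_0=\{x\in X\mid h(x)\le0\},\qquad v=\inf_{x\in X_0}f_0(x),$$

with $\inf\varnothing=+\infty$. Two assumptions will be used:

- **(A1)** $f_0(x)\ge0$ for all $x\in X_0$.
- **(A2)** Either $X$ is bounded, or $f_0(x)\to+\infty$ as $\|x\|\to\infty$ in $X$. Equivalently, every level set $\{x\in X\mid f_0(x)\le t\}$ is bounded.

Without convexity, the dual built from the linear Lagrangian may have a value below $v$. Goh and Yang (Ref. 1) replaced the weighted sum of cost and constraints by a weighted maximum. Their main result, Theorem 4.2, states that the resulting dual has value $v$ when the data are smooth, $X_0$ is compact, and (A1)–(A2) hold. Their proof is by contradiction. It treats separately the feasible points, the infeasible points near $X_0$, the points of large norm, and the remaining points, which it then divides according to the constraint violated. The last step tacitly requires $X$ to be closed, and the statement is false without such a requirement.

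Lagrangians formed with more general increasing functions were studied in Refs. 2–3. Ref. 4 characterizes the zero duality gap property by lower semicontinuity of the perturbation function; see Ref. 5 for a recent treatment of augmented Lagrangians along these lines. On that route, one must prove the characterization and then verify the semicontinuity. The shortest earlier route known to us is to adapt the classical convergence proof for penalty methods (Ref. 6), which extracts a convergent subsequence from minimizers of the Lagrangian. We compare it with ours in Remark 2.1.

Our proof starts from a level $t$ with $0<t<v$. The points of cost at most $t$ are all infeasible and form a compact set, so they all violate the constraints by a common margin $\delta>0$. Dividing the residuals by $\delta/t$ raises the Lagrangian to at least $t$ on this set. Everywhere else, the cost already exceeds $t$.

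The ingredients are classical. The compactness step is the one behind Dini's theorem. Minimizing the violation over a level set of the cost is the basis of level-set methods (Ref. 7), which Estrin and Friedlander (Ref. 8) also used to prove duality results for convex problems. The underlying picture, a shifted negative orthant lying below the perturbation function, is that of Ref. 1. Our contribution is the reduction of the theorem to this single step.

Section 2 contains the complete proof. Section 3 treats nonclosed sets and dual attainment, the latter being a question raised at the end of Ref. 1. Section 4 recovers the optimality condition and the root-finding formulation of Ref. 1. An example and concluding remarks follow in Sections 5 and 6.

## 2. Nonlinear Lagrangian and Zero Duality Gap

Let

$$E=\{d=(1,d_1,\ldots,d_m)\mid d_i>0,\ i=1,\ldots,m\}.$$

**Definition 2.1.** (Ref. 1, Section 4.) For $d\in E$, the nonlinear Lagrangian and the dual function are

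$$\mathscr L'(x,d)=\max\left\{f_0(x),\frac{f_1(x)-\theta_1}{d_1},\ldots,\frac{f_m(x)-\theta_m}{d_m}\right\},\qquad \phi'(d)=\inf_{x\in X}\mathscr L'(x,d).$$

The primes follow Ref. 1 and do not denote derivatives.

**Theorem 2.1. Zero Duality Gap.** Let $X$ be closed, and let (A1)–(A2) hold. Then,

$$\sup_{d\in E}\phi'(d)=v.$$

**Proof.** On $X_0$ we have $\mathscr L'(x,d)=f_0(x)\ge0$, and on $X\setminus X_0$ we have $\mathscr L'(x,d)>0$. Hence,

$$0\le\phi'(d)\le v,\qquad\forall d\in E.\tag{1}$$

It therefore suffices to find, for each $t$ with $0<t<v$, some $d\in E$ with $\phi'(d)\ge t$.

The set $K=\{x\in X\mid f_0(x)\le t\}$ is compact and has no feasible point. Thus, the continuous function $h$ is positive on $K$, and so $h\ge\delta$ on $K$ for some $\delta>0$. (Any $\delta$ will do if $K$ is empty.) For $d=(1,\delta/t,\ldots,\delta/t)$,

$$\mathscr L'(x,d)=\max\{f_0(x),\ t\,h(x)/\delta\}\ge t,\qquad\forall x\in X,\tag{2}$$

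by the second entry if $x\in K$, and by the first if $x\notin K$. Therefore, $\phi'(d)\ge t$. □

**Remark 2.1.** For finite $v$, the penalty argument also begins with (1). It then uses compactness to choose minimizers $x_k$ of $\max\{f_0,kh\}$ on $X$, and derives

$$f_0(x_k)\le\sup_{d\in E}\phi'(d),\qquad h(x_k)\le v/k.$$

It uses compactness again to extract a convergent subsequence, and passes to the limit in both inequalities. That argument is already much shorter than the one in Ref. 1. The proof above also removes the minimizers, the subsequence, and both passages to the limit. In addition, it names a multiplier that achieves a prescribed lower bound.

**Remark 2.2.** Closedness, continuity, and (A2) serve only to produce $\delta$. They may be replaced by the following weaker condition: $h$ is lower semicontinuous and, for each $t\in(0,v)$, the set $K\cap\{h\le\epsilon\}$ is compact for some $\epsilon>0$. Indeed, $h$ then has a lower bound $\delta_0>0$ on that set, and $\delta=\min\{\delta_0,\epsilon\}$ works on all of $K$.

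## 3. Nonclosed Sets and Dual Attainment

In Ref. 1, $X$ is meant to describe simple constraints such as bounds, but formally it is any subset of $\mathbb R^n$. In that generality, a gap can occur.

**Example 3.1.** Let

$$X=[0,1),\qquad f_0(x)=2-x,\qquad f_1(x)=1+x(1-x),\qquad\theta_1=1.$$

The data are smooth, $X$ is bounded, $f_0>0$ on $X$, and $X_0=\{0\}$ is compact. Thus, all the printed hypotheses of Theorem 4.2 of Ref. 1 hold, and $v=2$. However,

$$\mathscr L'(x,d)=\max\{2-x,\ x(1-x)/d_1\}$$

exceeds $1$ on $X$ and tends to $1$ as $x\uparrow1$. Hence, $\phi'(d)=1$ for every $d\in E$.

The next theorem gives the dual value in every case allowed by the printed hypotheses.

**Theorem 3.1. Dual Value for an Arbitrary Set.** Let (A1)–(A2) hold, and put

$$\bar v=\inf\{f_0(x)\mid x\in\operatorname{cl}X,\ h(x)\le0\}.$$

Then,

$$\sup_{d\in E}\phi'(d)=\max\{0,\bar v\}.$$

In particular, there is no duality gap if and only if $v=\max\{0,\bar v\}$.

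**Proof.** By (A1), $\mathscr L'\ge0$ on $X$. So, replacing $f_0$ by $f_0^+=\max\{f_0,0\}$ does not change the Lagrangian on $X$. By continuity, replacing $X$ by $\operatorname{cl}X$ then does not change its infimum.

The new problem has optimal value $\max\{0,\bar v\}$ and satisfies (A1). It also satisfies (A2), because

$$\{x\in\operatorname{cl}X\mid f_0^+(x)\le t\}\subset\operatorname{cl}\{x\in X\mid f_0(x)\le t+1\}.$$

Apply Theorem 2.1 to the new problem. □

We turn to attainment. If $v=0$, then every $d\in E$ is dual optimal by (1). If $0<v<\infty$, the question is whether the construction (2) can be carried out at $t=v$.

**Theorem 3.2. Dual Attainment.** Let $X$ be closed, let (A1)–(A2) hold, and let $0<v<\infty$. There exists $d\in E$ with $\phi'(d)=v$ if and only if every optimal solution of $\mathrm P_0$ is a local minimizer of $f_0$ on $X$.

**Proof.** Put

$$S=\{x\in X\mid f_0(x)<v\},\qquad K=\operatorname{cl}S.$$

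Then, $K$ is a compact subset of $X$ on which $f_0\le v$. Its feasible points are therefore exactly the optimal solutions that are limits of points of $X$ with lower cost. These are the optimal solutions that are not local minimizers of $f_0$ on $X$.

Suppose that $K$ has no feasible point. Then, $h\ge\delta$ on $K$ for some $\delta>0$, while $f_0\ge v$ on $X\setminus K$. Hence, (2) holds with $t=v$ and $d=(1,\delta/v,\ldots,\delta/v)$. Together with (1), this gives $\phi'(d)=v$.

Conversely, suppose that $\phi'(d)=v$. At each $x\in S$, some constraint entry of $\mathscr L'(x,d)$ is at least $v$, so

$$h(x)\ge v\min_{1\le i\le m}d_i>0.$$

By continuity, the same bound holds on $K$. Thus, $K$ has no feasible point. □

**Remark 3.1.** Attainment can fail even for linear data on an interval. For $X=[0,2]$, $f_0(x)=2-x$, $f_1(x)=x$, and $\theta_1=1$, we have $v=1$ and $\phi'(d)=1/(1+d_1)$.

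Exact parameters for nonlinear penalty functions are studied at length in Ref. 9, and we claim no priority for the observation that the max-type function usually has none. For the sharp augmented Lagrangian, by contrast, a zero gap with attainment is equivalent to calmness of the perturbation function; see Ref. 10.

## 4. Optimality Condition and Root Finding

The margin $\delta$ also replaces the other long proof in Ref. 1, that of its Theorem 2.2(i). In this section, let all $\theta_i>0$. For $t>0$, put

$$M_t(x)=\max\{f_0(x)/t,\ f_1(x)/\theta_1,\ldots,f_m(x)/\theta_m\},\qquad\psi(t)=\inf_{x\in X}M_t(x).$$

Only part (ii) below needs compactness. The other parts are argued essentially as in Ref. 1 and are included for completeness.

**Theorem 4.1.** Suppose that all $\theta_i>0$, that $\mathrm P_0$ has an optimal solution, and that $v>0$. Then:

- (i) $\psi$ is nonincreasing, $\psi(v)=1$, and the minimizers of $M_v$ on $X$ are exactly the optimal solutions of $\mathrm P_0$.
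- (ii) If $X$ is closed and (A2) holds, then $\psi(t)>1$ for $0<t<v$. Thus, $v$ is the least root of $\psi(t)=1$.
- (iii) If, in addition, for each $t>v$ there is $x\in X$ with $h(x)<0$ and $f_0(x)<t$, then $\psi(t)<1$ for $t>v$. Thus, $v$ is the only root.

**Proof.**

(i) At a feasible point, $M_v(x)=f_0(x)/v\ge1$, with equality exactly at the optimal solutions. At an infeasible point, $M_v(x)>1$. For monotonicity, note that $M_t(x)$ is nonincreasing in $t$ if $f_0(x)\ge0$. If $f_0(x)<0$, then $x$ is infeasible, and $M_t(x)$ does not depend on $t$.

(ii) Choose $s\in(t,v)$. As in Theorem 2.1, $h\ge\delta>0$ on the compact set $\{x\in X\mid f_0(x)\le s\}$. Every $x\in X$ thus satisfies $f_0(x)>s$ or $h(x)\ge\delta$, and so

$$\psi(t)\ge\min\{s/t,\ 1+\delta/\max_i\theta_i\}>1.$$

(iii) At the given point $x$, every entry of $M_t(x)$ is less than $1$. □

**Remark 4.1.** Closedness cannot be dropped from (ii). In Example 3.1, $v=2$, but $\psi(t)=1$ for all $t\ge1$.

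**Remark 4.2.** The first dual problem of Ref. 1 maximizes

$$\gamma(e)=\inf_{x\in X}\max_{0\le i\le m}f_i(x)/e_i$$

over $e\in E$ with $e\ge e^*=(1,\theta_1/v,\ldots,\theta_m/v)$. Evaluation at an optimal solution gives $\gamma(e)\le v$ for all such $e$, while (i) gives $\gamma(e^*)=v\psi(v)=v$. These are Theorems 3.1 and 3.2 of Ref. 1.

## 5. Illustrative Example

The example of Ref. 1 has

$$X=\mathbb R^2_+,\qquad f_0(x)=1-x_1x_2,\qquad h(x)=x_1+4x_2-1,\qquad v=15/16.$$

It violates (A2), so Theorem 4.2 of Ref. 1 does not apply to it. Remark 2.2 does apply, since $\{x\in X\mid h(x)\le1\}$ is compact.

Here, the construction yields the entire dual function. Let $0<t<15/16$. On $K=\{x\in X\mid x_1x_2\ge1-t\}$, the arithmetic–geometric mean inequality gives

$$h(x)\ge\delta:=4\sqrt{1-t}-1>0.$$

At the point $x=\sqrt{1-t}\,(2,\,1/2)$, both entries in (2) equal $t$. Consequently,

$$\phi'(1,d_1)=t\qquad\text{for}\quad d_1=\frac{4\sqrt{1-t}-1}{t}.$$

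As $t$ increases from $0$ to $15/16$, this value of $d_1$ decreases continuously from $+\infty$ to $0$, so every $d\in E$ occurs. The dual supremum is therefore $15/16$, and it is not attained.

## 6. Concluding Remarks

The zero duality gap theorem for the max-type Lagrangian rests on one fact: a positive continuous function on a compact set has a positive lower bound. The same fact gives the root-finding formulation and decides dual attainment. Sections 2 and 3 use neither differentiability nor positivity of the $\theta_i$, so they also cover a continuous equality constraint $q(x)=0$, written as $|q(x)|\le0$.

Two limitations should be noted. First, computing $\delta$ is itself a global optimization problem, so the formula for the multiplier is not an efficient algorithm. Second, our claim of simplicity rests on a comparison with the three routes described in Section 1. We have not compared the proof line by line with those in Refs. 2–4 and 9, and so elementary an argument may have been noticed before.

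## References

1. GOH, C. J., and YANG, X. Q., *Nonlinear Lagrangian Theory for Nonconvex Optimization*, Journal of Optimization Theory and Applications, Vol. 109, pp. 99–121, 2001.
2. RUBINOV, A. M., GLOVER, B. M., and YANG, X. Q., *Extended Lagrange and Penalty Functions in Continuous Optimization*, Optimization, Vol. 46, pp. 327–351, 1999.
3. YANG, X. Q., and HUANG, X. X., *A Nonlinear Lagrangian Approach to Constrained Optimization Problems*, SIAM Journal on Optimization, Vol. 11, pp. 1119–1144, 2001.
4. RUBINOV, A. M., HUANG, X. X., and YANG, X. Q., *The Zero Duality Gap Property and Lower Semicontinuity of the Perturbation Function*, Mathematics of Operations Research, Vol. 27, pp. 775–791, 2002.
5. DOLGOPOLIK, M. V., *Convergence Analysis of Primal-Dual Augmented Lagrangian Methods and Duality Theory*, arXiv:2409.13974, 2024.
6. LUENBERGER, D. G., *Linear and Nonlinear Programming*, 2nd Edition, Addison-Wesley, Reading, Massachusetts, 1984.
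7. ARAVKIN, A. Y., BURKE, J. V., DRUSVYATSKIY, D., FRIEDLANDER, M. P., and ROY, S., *Level-Set Methods for Convex Optimization*, arXiv:1602.01506, 2016.
8. ESTRIN, R., and FRIEDLANDER, M. P., *A Perturbation View of Level-Set Methods for Convex Optimization*, arXiv:2001.06511, 2020.
9. RUBINOV, A. M., and YANG, X. Q., *Lagrange-Type Functions in Constrained Non-Convex Optimization*, Kluwer Academic Publishers, 2003.
10. PENG, J. W., KASIMBEYLI, R., FLORES-BAZÁN, F., and YAO, J. C., *Strong Duality in Nonconvex Constrained Programming via Image Space Analysis and Nonlinear Cone Separation*, arXiv:2612.34844, 2026.
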